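# On the Derivative-Free Solution of Banded Symmetric Monotone Equations with Subpolynomially Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free methods for monotone equations are compared by their numbers of function evaluations, usually on banded test problems. We show that, for symmetric equations, bandedness alone removes every power of the condition number from this count. Let $F$ be the Lipschitz gradient of a strongly convex function on $\mathbb R^n$, with condition number $\kappa$ and fixed bandwidth. A randomized algorithm that sees only values of $F$ reduces the root mean square residual by a factor $\varepsilon$ with $\kappa^{O(1/\log\log\kappa)}\log(1/\varepsilon)$ evaluations, for every $n$. We assume neither differentiability of $F$ nor a splitting into monotone terms. Without strong convexity, and with box constraints, a feasible point of residual $\varepsilon$ is found with constant probability after $\varepsilon^{-o(1)}$ evaluations, provided that the box contains a zero. Only evaluations are counted; the arithmetic between them is unrestricted.

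**2020 Mathematics Subject Classifications:** 65H10, 90C25, 90C60, 47H05

**Key Words and Phrases:** Derivative-free method, monotone equations, banded systems, evaluation complexity

## 1. Introduction

We study the cost of solving

$$F(x)=0,\qquad x\in C, \tag{1}$$

where $C\subset\mathbb R^n$ is closed and convex and $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz and monotone:

$$(F(x)-F(y))^T(x-y)\ge0\qquad\text{for all }x,y\in\mathbb R^n.$$

The map is *symmetric* if $F=\nabla f$ for some function $f$, which is then convex. It has *bandwidth* $b$ if $F_i(x)$ depends only on the $x_j$ with $|i-j|\le b$. An *evaluation* returns the vector $F(x)$ at one point.

Projection methods for (1) go back to Solodov and Svaiter [2] and, with constraints, to Wang, Wang and Xu [3]. Ou and Li [4] designed a line search to lower their cost. Abubakar, Aremu, Muhammad and Jaiyeola [1] combined it with inertia and a Dai–Liao direction. They proved global convergence and measured acceleration by, among other things, the number of evaluations. All nine of their test problems are diagonal or tridiagonal, and most of their counts change little as $n$ grows from $1000$ to $50000$. Their analysis does not use this structure. We ask how much acceleration it permits in principle.

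For unstructured problems in high dimension the answer is known. Let $L$ be the Lipschitz constant and $R$ the distance to a solution. Without constraints, residual $\varepsilon$ costs $\Theta(LR/\varepsilon)$ evaluations in general [8] and $\Theta(\sqrt{LR/\varepsilon})$ for symmetric maps [5, 7]. For strongly monotone symmetric maps, the optimal dependence on the condition number is $\sqrt\kappa$ [5, 6]. Cutting-plane methods replace these powers by a factor $n$.

Earlier uses of sparsity require more than bandedness. Curtis, Powell and Reid [9] recover a banded Jacobian from a few evaluations, which helps when the Jacobian varies regularly. Griewank and Toint [10] exploit a sum of convex terms in few variables that can be evaluated separately, and in [11] they study when such a splitting exists. The closest complexity result that we know is that of Dong, Jiang, Lee, Padmanabhan and Ye [12]. They minimize a sum of convex terms of bounded size with a nearly linear number of queries to individual terms, and note that interior-point methods take $\widetilde O(\sqrt n)$ iterations for this task.

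We prove that for symmetric maps of fixed bandwidth the optimal exponent of $\kappa$ is zero. If $F$ is strongly monotone and Lipschitz on $\mathbb R^n$, a randomized algorithm needs only

$$\kappa^{C_b/\log\log\kappa}\log(1/\varepsilon)$$

evaluations, independently of $n$ (Theorem 1). Theorem 2 gives the corresponding bound $(LR/\varepsilon)^{o(1)}$ for solvable equations on a box, without strong monotonicity. These results concern information only. The algorithm uses unrestricted computation between evaluations, may evaluate $F$ outside $C$, and is not meant for practical use. Nonsymmetric maps are not covered.

The algorithm cuts the variables into segments, as in nested dissection [13]. It represents each segment by the span of a few solutions with random boundary data, as in local model reduction [14]. The difficulty is to decide where the boundary data should be sampled. A banded $f$ is a sum of local terms, but these terms need not be convex and cannot be observed. Our main tool is a structure theorem for the level sets of such functions (Lemmas 5 and 6). It shows that subpolynomially many sampling regions per segment serve all points of a level set.

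Section 2 contains the preliminaries and the algorithm. Section 3 gives the convergence analysis, Section 4 treats constrained equations, and Section 5 concludes.

## 2. Preliminaries and Algorithm

Constants in $O(\cdot)$ depend only on $b$, and $d=2b$. For a set $S$ we write

$$\operatorname{abs}S=\operatorname{conv}(S\cup-S),\qquad [S]=\operatorname{conv}(S\cup\{0\}).$$

The letter $\psi$ denotes a linear functional on $\mathbb R^d$. We use the following known facts.

**Lemma 1.**

(i) [15] *A compact set $S$ in a finite-dimensional space contains a basis of its span in which all points of $S$ have coordinates in $[-1,1]$. We call it a spanner.*

(ii) [16] *If $c$ is the centroid of a compact convex set $S\subset\mathbb R^r$ and $w\in S$, then $c=(w+rw')/(r+1)$ for some $w'\in S$.*

(iii) [17] *With probability greater than $1-1/K$, a sample of $O(\log K)$ independent points from a law on $\mathbb R^d$ meets every set $\{\sigma:|\psi\sigma|\ge\tau\}$ of probability at least $1/4$.*

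(iv) [18] *A symmetric log-concave law gives a centered cube at least as much mass as any translate of it.*

(v) [5, 19] *A cut through the centroid of a convex body removes at least $1/e$ of its volume. Consequently, in dimension $r$ and at condition number $\kappa$, the gradient norm can be reduced by a factor $\varepsilon$ with $O(r\log(\kappa/\varepsilon))$ gradient evaluations.*

The next lemma is a randomized form of an argument of Bárány and Grinberg [20].

**Lemma 2.** *Let finitely many random objects have prescribed laws, and let each determine a vector in $\mathbb R^k$ of maximum norm at most $\Delta$. They can be coupled so that every partial sum of these vectors is within $(2k+1)\Delta$ of its mean.*

*Proof.* Suppose first that the laws have finite support. Process $i=1,2,\dots$ in turn. While more than $k$ of the first $i$ laws are not point masses, there is a nonzero perturbation of them, within their supports, that preserves the sum of their means. Move along it in one of the two directions until another probability vanishes, choosing the direction at random so that the mean displacement is zero. At the end, sample the remaining laws.

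The marginals are preserved. At most $k$ of the first $i$ objects are undecided after step $i$, so the $i$th partial sum errs by at most $2k\Delta$. For general laws, apply this to sufficiently fine finite partitions of the ranges of the vectors. ∎

### 2.1. Proposed Search Space

Let $f$ be $1$-strongly convex, with a $\kappa$-Lipschitz gradient of bandwidth $b$. Group the variables into $m$ consecutive blocks of size $b$, adding dummy variables if necessary. We take $\kappa$ larger than a constant depending on $b$, and put

$$K=\lceil\exp(\log^{1/4}\kappa)\rceil,\qquad N=K^{c_0/\log\log K},$$

where $c_0$ is a large constant. Every fixed power of $\log\kappa$ is then at most $N$, and every fixed power of $N$ is at most $K$.

If $m>K$, choose *interface blocks* $s_0,\dots,s_K$, including the first and last blocks. Choose them so that the segment $v_t$ between $s_{t-1}$ and $s_t$ has at most $m/K$ blocks. The *state* of $s=(s_0,\dots,s_K)$ at time $t$ is

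$$s(t)=(s_{t-1},s_t)\in\mathbb R^d.$$

For a set $W$, let $W(t)=\{s(t):s\in W\}$. Integrating the gradient one block at a time gives

$$f=\sum_{t=1}^K f_t(s(t),v_t).$$

Each $f_t$ is strongly convex in $v_t$, but need not be jointly convex. For fixed $s$, one evaluation gives the gradients of all $K$ *segment problems* $\min_{v_t}f_t(s(t),v_t)$. Two evaluations suffice if each segment has its own boundary state.

Given subspaces $U_t$, define

$$V(s)=\min_v f(s,v),\qquad \hat V(s)=\min\{f(s,v):v_t\in U_t\text{ for all }t\}.$$

Both are $1$-strongly convex with $\kappa$-Lipschitz gradients, and both are sums of functions of the states. Also $\hat V\ge V$.

**Definition 1.** A *template* for a convex body $\mathcal K'\ni0$ of interface vectors is a family of sets $G_t\subset N\operatorname{abs}\mathcal K'(t)$, each of size at most $N$, with the following property. Any three points of $\mathcal K'$ belong to a list $W\subset\mathcal K'$ of $O(\log^2K)$ points for which there are subsets $G_t'\subset G_t$, spanning $\mathbb R^d$, with

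$$W(t)\subset\operatorname{abs}G_t'\subset N\operatorname{abs}W(t)\qquad(1\le t\le K).$$

**Algorithm 1.** *Halving the residual*

**Initialization.** Move the starting point to $0$. If $m\le K$, use Lemma 1(v). Otherwise set $r_0=\|\nabla f(0)\|$, $h=r_0^2/2$ and $U_t=\{0\}$.

**Step 1.** Minimize $\hat V$ to accuracy $h/10$, and move the origin of the interface variables to the point found. Put $\mathcal K=\{\hat V\le\min\hat V+3h\}$. By Lemma 7, find a convex body $\mathcal K'\ni0$ and a point $c\in\mathcal K$ with

$$(c+\mathcal K)/8\subset\mathcal K'\subset\mathcal K. \tag{2}$$

**Step 2.** Choose a template $(G_t)$ for $\mathcal K'$.

**Step 3.** For each $t$ and each basis $g_1,\dots,g_d$ contained in $G_t$, draw $\lceil N^{c_1}\rceil$ independent uniform states from $\{\sum\alpha_ig_i:|\alpha_i|\le120\}$. Here $c_1$ is a large constant.

**Step 4.** For each sampled state, solve the segment problem to distance $\zeta=\sqrt{h/(8\kappa K)}$ by $O(\log\kappa)$ recursive calls, discarding calls that fail to halve the residual. Treat all segments in parallel. Add the computed vectors to $U_t$.

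**Step 5.** After every $\lceil\log_2\kappa\rceil+1$ rounds of Steps 1–4, halve $h$. If $h\le r_0^2/(16\kappa)$, minimize $f$ over the search space to accuracy $h$ and return the result. Otherwise go to Step 1.

**Remark 1.** A template exists by Lemma 6. Being a template is a property of the known set $\mathcal K'$, so Step 2 uses no evaluations.

## 3. Convergence Analysis

We make the following assumptions.

**(A1)** $F=\nabla f$ on $\mathbb R^n$, and $F$ has bandwidth $b$.

**(A2)** $F$ is $\mu$-strongly monotone on $\mathbb R^n$.

**(A3)** $F$ is $L$-Lipschitz on $\mathbb R^n$.

The numbers $b,\mu,L$ are known. We scale so that $\mu=1$ and $L=\kappa$.

Lemmas 3–6 prove that templates exist. Lemmas 7–9 analyze the algorithm. In the first two lemmas $r$ is bounded in terms of $b$. A *rectangle* is a product set, and the rank of a function of two variables is its rank as a matrix.

**Lemma 3.** *Let $0\le g_0\le\dots\le g_m\le1$, with $m\ge2$, be functions of rank at most $r$ on a rectangle. There is $H_0=\exp(O(\log^{2/3}m))$ with the following property. For each $j$, the domain can be partitioned into at most $H_0$ rectangles so that, if $R_j$ denotes the part containing any given point,*

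$$\sum_j\sup_{R_j}(g_j-g_{j-1})\le H_0.$$

*Proof.* Put $p=\lceil\sqrt{\log m}\rceil$ and $a=\lceil m^{1/p}\rceil$. Repeat $g_m$ so that $m=a^p$, and arrange the intervals of indices in the complete $a$-ary tree.

A *budget* on a node $I_0$ and a rectangle $R$ assigns to each node $I\subset I_0$ a partition of $R$ into rectangles and a function $e_I\ge0$ that is constant on its parts. We require that the partition at $I_0$ is trivial, that partitions refine downward, and that

$$\sum_{J\text{ child of }I}e_J\le e_I.$$

The *total* is $e_{I_0}$. The budget *covers* a sequence $(u_j)$ if $u_j\le e_{\{j\}}$ for all $j\in I_0$. Put $\Gamma=(2+\log_2m)^p$ and $\Theta=2^86^pa^4$.

*Functions of one variable.* Suppose that $u_j\ge0$ depends only on the row, and $\sum u_j\le s$. Round $\sum_{j\in I}(u_j+s/|I_0|)$ up to $s$ times a power of two, using $2s$ at $I_0$. Multiply by $2^{\operatorname{height}(I)}$, and partition according to the values at $I$ and its ancestors. This gives a covering budget with total at most $2^{p+1}s$ and at most $\Gamma$ parts per node. The same holds for columns.

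*Claim.* Let $g_j$ be any functions of rank at most $r$ with $|g_j|\le s$, indexed by a node and the index preceding it. Suppose that a budget of total $e$ covers the negative parts of their increments. Then some budget of total at most $\Theta^r(s+e)$ covers the absolute increments and splits each old part into at most $\Gamma^{2r}$ parts.

The lemma is the case $s=1$, $e=0$. The claim is trivial if $r=0$ or $s=0$. Assume it for $r-1$, and put $\Lambda=2^{p+7}a^2\Theta^{r-1}$. By induction on the height $i$ we obtain total at most $C_i(s+2ae)$, where

$$C_0=2,\qquad C_i=3C_{i-1}+a\Lambda.$$

Let $\gamma=s/a+2e$. No entry decreases by more than $e$ between any two indices. Hence an entry that reaches $\gamma$ stays above $\gamma/2$ afterward, and an entry that is at most $-\gamma$ was below $-\gamma/2$ before. Consider the first index with an entry at least $\gamma$ and the last with an entry at most $-\gamma$. They show that all but at most two children are of one of two kinds:

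- $|g_j|\le\gamma$ throughout the child;
- one fixed entry $(x_0,y_0)\in R$ has modulus at least $s/(2a)$ throughout the child.

On a child of the second kind, set

$$w_j(x,y)=\frac{g_j(x,y_0)\,g_j(x_0,y)}{g_j(x_0,y_0)}.$$

The Schur complement $g_j-w_j$ has rank at most $r-1$ and modulus at most $3as$. Writing $\partial$ for an increment, we have

$$|\partial w_j|\le2a|\partial g_j(x,y_0)|+2a|\partial g_j(x_0,y)|+4a^2|\partial g_j(x_0,y_0)|.$$

Every entry has total variation at most $2(s+e)$. So $|\partial w_j|$ is covered by a budget with total at most $2^{p+5}a^2(s+e)$ and at most $\Gamma^2$ parts per node. On each old part at this child, add this budget to the old one and apply the claim to $g_j-w_j$. Then add the budget for $w_j$ once more. The total is at most $\Lambda(s+e)$, and each old part is split at most $\Gamma^{2r}$ times.

On the other children, apply the induction on height to each old part. At every point of $R$, the children's totals sum to at most

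$$C_{i-1}(2s+a\gamma+2ae)+a\Lambda(s+e)\le C_i(s+2ae).$$

Since $C_i\le3^ia\Lambda$, the claim follows. ∎

**Lemma 4.** *Let $\Omega$ be finite, let $v_j:\Omega\to\mathbb R^r$ for $1\le j\le m$, and put $S_j=v_1+\dots+v_j$. There is $H=\exp(O(\log^{2/3}m))$ and, for each $j$, a family of at most $H$ subsets of $\Omega$, called clusters, with the following property. Each $z\in\Omega$ can be assigned clusters $\Omega_j\ni z$ so that, for all $w_j\in[v_j(\Omega_j)]$, there are $u_j\in[v_j(\Omega)]$ with*

$$\sum_{i\le j}(w_i/H+u_i)\in[S_j(\Omega)]\qquad(1\le j\le m).$$

*Proof.* Let $h_j$ and $h_j'$ be the support functions of $[S_j(\Omega)]$ and $-[v_j(\Omega)]$. For $\lambda=(\lambda_1,\dots,\lambda_m)$, put $\beta_j=\sum_{i\ge j}\lambda_i$. Consider those $\lambda$ with $\sum_j(h_j(\lambda_j)+h_j'(\beta_j))\le1$, and define

$$g_j(z,\lambda)=\beta_{j+1}^TS_j(z)+\sum_{i\le j}\big(h_i(\lambda_i)+h_i'(\beta_i)\big).$$

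These functions have rank at most $r+1$, with $g_0=0$ and $g_m\le1$. Moreover,

$$g_j-g_{j-1}=\beta_j^Tv_j+h_j'(\beta_j)+h_j(\lambda_j)-\lambda_j^TS_j\ge\max\{0,\beta_j^Tv_j\}.$$

Take as clusters the row sets of the rectangles in Lemma 3.

Fix $z$. Let $W_j$ be the convex hull of the centroids of the sets $[v_j(\Omega')]$, over the clusters $\Omega'\ni z$ at index $j$. We claim that, for some $\bar w_j\in W_j$ and $\bar u_j\in[v_j(\Omega)]$, the partial sums of $\bar w_j/H_0+\bar u_j$ lie in the sets $[S_j(\Omega)]$. Otherwise, strict separation and scaling give an allowed $\lambda$ with

$$\sum_j\min_{w\in W_j}\beta_j^Tw>H_0.$$

The rectangles containing $(z,\lambda)$ contradict this.

In a convex representation of $\bar w_j$, some cluster has weight at least $1/H_0$. Call it $\Omega_j$. By Lemma 1(ii), for any $w_j\in[v_j(\Omega_j)]$,

$$\bar w_j/H_0\in\frac{w_j}{(r+1)H_0^2}+[v_j(\Omega)].$$

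Divide everything by two and take $H=2(r+1)H_0^2$. ∎

We next set up an induction that cuts interface vectors into pieces and exchanges the pieces. Where a cut is impossible, some vector stays large throughout an interval. We then work modulo that vector, which can happen at most $d$ times. The price is that a piece may end with a displacement along the vectors factored out. We call this its *drift*, and Lemma 4 will balance it.

Put

$$\ell=\lceil(\log\log K)/10\rceil,\qquad M=\lceil K^{1/\ell}\rceil,\qquad\vartheta=M^{-5}.$$

For $0\le D\le\ell+d$, put

$$i_D=4^{D+2},\qquad\Delta_D=(30d)^{D-\ell-d},\qquad\beta_D=2^{-D}\Delta_0.$$

For large $K$ we have $i_D=O(\log^{1/7}K)$, and both $i_D$ and $1/\beta_D$ are at most $\sqrt M$. Through Lemma 5, unmarked norms are maximum norms.

**Definition 2.** A *system* of height $l\le\ell$ and order $k\le d$, with $D=l+d-k$, consists of:

- an interval $A\subset\{1,\dots,K\}$ with at most $M^l$ points;
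- a finite-dimensional space $\mathcal X$ with a subspace $\mathcal X^\circ$, linear state maps $x\mapsto x(t)\in\mathbb R^d$ for $1\le t\le K$, and a linear drift $\delta:\mathcal X\to\mathbb R^k$;
- a finite set $\Omega\subset\mathcal X$ containing $0$, with $\mathcal C=\operatorname{conv}\Omega$;
- matrices $P_t\in\mathbb R^{d\times k}$ and locally bounded Borel costs $c_t^i:\mathbb R^d\to[0,\infty)$, for $0\le i\le i_D$.

Write $c^i(x)=\sum_tc_t^i(x(t))$. A bounded random element $X$ is *admissible* if

$$X\in\mathcal C+\mathcal X^\circ,\qquad\|\delta X\|\le\Delta_D,\qquad\mathbb E\,\delta X\in\delta(\mathcal C).$$

We require four properties.

**(P1)** If $t\in A$ and $x(t)=P_t\gamma$, some $x'\in\mathcal X^\circ$ has drift $\gamma$, the states of $x$ up to time $t$, and the states $P_u\gamma$ at times $u\ge t$.

**(P2)** For $t\in A$, the matrix $P_t$ has a left inverse $\Gamma_t$ with $\|\Gamma_tz(t)\|\le\beta_D$ for all $z\in\Omega$. Also $\|\delta z\|\le\beta_D$ on $\Omega$.

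**(P3)** $c_t^{i+1}(\sigma+P_t\gamma)\le c_t^i(\sigma)$ whenever $\|\gamma\|\le1$.

**(P4)** $c^0\le1$ on $\Omega$. For admissible $X$ and any random variable $Y$,

$$\mathbb E\,c^{i+1}(\mathbb E[X\mid Y])\le1+\mathbb E\,c^i(X).$$

The system is *$T$-good* if there are sets $G_t\subset\mathbb R^d$ for $t\in A$, each of size at most $T$, with the following property. Each $z\in\Omega$ has subsets $G_t(z)\subset G_t$ with $z(t)\in\operatorname{abs}G_t(z)$, and an admissible $X$ with $\mathbb E\,c^{i_D}(X)\le T$, such that

$$\mathbb P\big(|\psi X(t)|+\|\psi P_t\|_1\ge|\psi g|/T\big)\ge1/T \tag{3}$$

for all $t\in A$, $g\in G_t(z)$ and $\psi$.

**Lemma 5.** *Every system is $K^{O(1/\log\log K)}$-good.*

*Proof.* We construct bounds $T_{l,k}$ by induction on $D$. Mixtures of admissible elements are admissible, and (P4) gives $c^1\le2$ on $\mathcal C$.

If $l=0$, take $X$ uniform on points of $\Omega$ whose states form a spanner at the single time, and let $G_t$ be $d$ times that spanner. If all these states vanish, use $X=0$ and $G_t=\{0\}$. Thus $T_{0,k}=d$. Now let $l\ge1$, and write $\beta=\beta_D$.

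*Step 1: smoothing.* Let $Q=(q_1,\dots,q_r)$ be a list in $\Omega$ with $1\le r\le2d(M+1)$. Write $Q\xi=\sum\xi_iq_i$, and let $Q_t$ be the matrix of its states at time $t$. Put

$$\lambda=\frac1{4r},\qquad\rho=\frac1{16r^2i_D}\ge M^{-3},\qquad\Xi_i=\{\xi:\|\xi-\lambda\mathbf 1\|\le\lambda/2-i\rho\}.$$

For $i\le i_D$, the cube $\Xi_i$ has at least half the volume of $\Xi_0$. Define

$$\bar c_t^{\,i}(\sigma)=\frac1{\operatorname{vol}\Xi_0}\int_{\Xi_i}c_t^i(\sigma+Q_t\xi)\,d\xi.$$

Then $\bar c^{\,1}\le2$ on $\frac12\mathcal C$, and (P3) gives

$$\bar c_t^{\,i+1}(\sigma+P_t\gamma+Q_t\omega)\le\bar c_t^{\,i}(\sigma)\qquad(\|\gamma\|\le1,\ \|\omega\|\le\rho). \tag{4}$$

Call a bounded random element $X$ *half-admissible* if

$$X\in\tfrac12\mathcal C+Q[-\rho,\rho]^r+\mathcal X^\circ,\qquad\|\delta X\|\le\Delta_D/2,\qquad\mathbb E\,\delta X\in\tfrac12\delta(\mathcal C).$$

In that case $X+Q\xi$ is admissible for every $\xi\in\Xi_0$. Integrating (P4) gives

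$$\mathbb E\,\bar c^{\,i+1}(\mathbb E[X\mid Y])\le1+\mathbb E\,\bar c^{\,i}(X). \tag{5}$$

From now on $\xi$ is uniform on $\Xi_{i_D}$ and independent of everything else. Then $\mathbb E\,c^{i_D}(X+Q\xi)\le2\,\mathbb E\,\bar c^{\,i_D}(X)$. Conditioning on all but one coordinate of $\xi$ shows that

$$\mathbb P\big(|\psi Q_t\xi|\ge\lambda\|\psi Q_t\|/8\big)\ge1/2. \tag{6}$$

We obtain the following *transfer rule*. Suppose that, with probability at least $\alpha$,

$$|\psi X(t)|+2\|\psi P_t\|_1+\rho\|\psi Q_t\|_1\ge\tau. \tag{7}$$

Then one of $Z=X+Q\xi$ and $Z=Q\xi$ satisfies $|\psi Z(t)|+\|\psi P_t\|_1\ge\tau/8$ with probability at least $\alpha/2$. Indeed, if $\lambda\|\psi Q_t\|\ge\tau$, use (6). Otherwise the last term on the left of (7) is at most $\tau/4$, and the triangle inequality applies.

*Step 2: dividing the interval.* Say that $z\in\Omega$ is *small at $t$* if

$$z(t)\in\operatorname{range}P_t+\vartheta\operatorname{abs}\Omega(t).$$

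An interval is *persistent* if some $z\in\Omega$ is small at none of its times.

Moving from left to right, divide $A$ into shortest nonpersistent intervals, called *zones*, and a persistent or empty remainder. A zone without its last time is persistent or empty. Select the last zone and every zone containing a time $\min A+jM^{l-1}$. Denote the selected zones by $Z_1,\dots,Z_p$, where $p\le M+1$.

Thus $A$ is the union of:

- at most $M+2$ persistent intervals;
- the last times of the selected zones;
- the gaps $A_j$ between $Z_j$ and $Z_{j+1}$, each with at most $M^{l-1}$ points.

*Step 3: persistent intervals.* Suppose that $w\in\Omega$ is small at no time of $J$. For $t\in J$, separation gives a functional $\phi_t$ that vanishes on $\operatorname{range}P_t$, with $\phi_tw(t)=1$ and $|\phi_t|\le1/\vartheta$ on $\Omega(t)$. In particular $k<d$.

Apply Step 1 with $Q=(w)$, and put $\eta=\vartheta\rho\beta$. Define a system of height $l$ and order $k+1$ on $J$. Its space is $\mathcal X\times\mathbb R$, the element $(x,\theta)$ has the states of $x$, and

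$$P_t'=(P_t,\ \rho w(t)),\qquad\delta'(x,\theta)=(\delta(x-\theta\rho w),\ \theta),$$

$$\mathcal X'^\circ=\{(x,\theta):x-\theta\rho w\in\mathcal X^\circ\},\qquad\Omega'=\eta\Omega\times\{0\},\qquad c'^{\,i}=\bar c^{\,i+1}/2.$$

To verify (P1), subtract the required multiple of $\rho w$, use the old (P1), and add that multiple back. For (P2), take

$$\Gamma_t'\sigma=\big(\Gamma_t(\sigma-(\phi_t\sigma)w(t)),\ \phi_t\sigma/\rho\big).$$

Property (P3) follows from (4). If $(X,\theta)$ is admissible in the new system, then $|\theta|\le1$ and $\mathbb E\theta=0$, so $X$ is half-admissible. Hence (5) gives (P4).

The new system is $T_{l,k+1}$-good. Divide its sets $G_t$ by $\eta=M^{-O(1)}$ and apply the transfer rule. This gives the conclusion on $J$ with bound $M^{O(1)}T_{l,k+1}$.

*Step 4: cutting in the zones.* Assume $p\ge1$. Choose $Q\subset\Omega$ to give a spanner for the joint states at all endpoints of the selected zones; take $Q=(0)$ if these states all vanish. Apply Step 1 to this list.

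Every $a\in\Omega$ agrees at these endpoints with some $Q\omega(a)$, where $\|\omega(a)\|\le1$. By (6), the endpoints are served by $X=Q\xi$ and the vectors $rq_i(t)$, with bound $M^{O(1)}$.

Two applications of (P1) give $u_j(a)\in\mathcal X^\circ$, with zero drift, that has the states of $a-Q\omega(a)$ on $Z_j$ and zero states elsewhere. By (4), $\bar c^{\,2}(\rho u_j(a))\le4$. By (5),

$$\bar c^{\,3}\le5\quad\text{on the convex hull of }\tfrac12\Omega\text{ and all the }\rho u_j(a). \tag{8}$$

Fix $z\in\Omega$, and choose a time $t_j\in Z_j$ at which it is small. Then

$$z(t_j)=4P_{t_j}\gamma_j+\vartheta\sum_a\alpha_{j,a}a(t_j),\qquad\sum_a|\alpha_{j,a}|\le1,$$

and $\|\gamma_j\|\le\beta/2$ by (P2). Using positive and negative parts, define

$$u_j^\pm=\frac\vartheta4\sum_a\alpha_{j,a}^\pm u_j(a),\qquad z^-=\frac z4+\sum_ju_j^-,\qquad z^+=\sum_ju_j^+.$$

By (8), $\bar c^{\,3}(z^\pm)\le5$. Moreover,

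$$(z^--z^+)(t_j)=P_{t_j}\gamma_j+Q_{t_j}\omega_j,\qquad\|\omega_j\|\le\vartheta/4.$$

By (P1), some $y_j\in Q\omega_j+\mathcal X^\circ$ has the states of $z^--z^+$ up to $t_j$ and the states $P_t\gamma_j+Q_t\omega_j$ afterward. Its drift is $\gamma_j+\delta(Q\omega_j)$, of norm at most $\beta$. Put $y_0=0$, $y_{p+1}=z^--z^+$ and $u_0^+=u_{p+1}^+=0$. The *pieces* of $z$ are

$$\pi_j(z)=y_{j+1}-y_j+u_j^++u_{j+1}^+\qquad(0\le j\le p).$$

Let $I_j=[\min Z_j,\max Z_{j+1}]$, where $I_0$ starts at $1$ and $I_p$ ends at $K$. Only neighboring intervals overlap. The states of $\pi_j(z)$ vanish before $I_j$. At each time of $I_j$, its state is that of $z^-$ or $z^+$, up to a shift allowed in (4).

Write $\bar c^{\,i}_{I_j}$ for the cost summed over $I_j$, and set

$$a_j(z)=\bar c^{\,4}_{I_j}(\pi_j(z))+\bar c^{\,4}_{I_j}(0)+\frac1{p+1}.$$

Then $\sum_ja_j(z)\le20+4+1=25$. The partial sums of the drifts $\delta\pi_j(z)$ have norm at most $\beta$, and the full sum is $\delta z/4$.

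Apply Lemma 4 to $v_j=(\delta\pi_j,a_j)$. For a cluster at index $j$, let $B_{j,0}$ be the maximum of $a_j$ on it. The last coordinate in Lemma 4 shows that $\sum_jB_{j,0}\le25H$ for the clusters assigned to any one $z$. Discard clusters that are never assigned.

*Step 5: systems on the gaps.* For $1\le j<p$ and each cluster at index $j$, define a system of height $l-1$ and order $k$ on $A_j$.

Its space consists of the pairs $(x,\omega)$ such that

- $x^\circ=x-Q\omega$ belongs to $\mathcal X^\circ$;
- $x(t)=0$ before $I_j$;
- $x^\circ(t)=P_t\,\delta x^\circ$ after $I_j$.

States and drift are those of $x$, the matrices $P_t$ are unchanged, and the distinguished subspace is $\{\omega=0\}$. The finite set consists of $0$ and the pairs $(\pi_j(z),\omega_{j+1}-\omega_j)$ for $z$ in the cluster. Admissible elements therefore have $\|\omega\|\le\vartheta/2$.

Property (P1) is inherited. Property (P2) holds with $\beta_{D-1}=2\beta$, because

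$$\pi_j(z)(t)=z(t)/4-P_t\gamma_j-Q_t\omega_j\qquad(t\in A_j). \tag{9}$$

The costs will be $\bar c^{\,4+3i}_{I_j}/B_{j,i}$. Define $B_{j,i+1}$ as the larger of $B_{j,i}$ and

$$\sup\frac{\mathbb E\,\bar c^{\,7+3i}_{I_j}(\mathbb E[X\mid Y])}{1+\mathbb E\,\bar c^{\,4+3i}_{I_j}(X)/B_{j,i}}, \tag{10}$$

where the supremum is over all $Y$ and all $X$ admissible in the new system. Once these numbers are shown to be finite, (P3) and (P4) hold by construction.

*Step 6: assembling pieces.* Fix $z$ and its assigned clusters. For $1\le j<p$, let $X_j$ be admissible in the corresponding system, and let $Y_j$ be any accompanying random variable. Put $X_0=X_p=0$.

Choose $w_j$ in Lemma 4 with drift coordinates $\mathbb E\,\delta X_j$. Represent the resulting vector $u_j$ by a random *filler*, which is either a piece $\pi_j(z')$ or $0$. The expected values of $a_j$ on the fillers, counted as zero for the filler $0$, sum to at most $25$.

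Now perform four stages, each conditionally on the earlier ones.

1. At index $j$, with probability $1/(2H)$, choose $X_j$ and reveal only $Y_j$. With probability $1/2$, draw a filler. Otherwise choose $0$.
2. From each pair of indices $(0,1),(2,3),\dots$, keep one uniformly at random.
3. Do the same for $(1,2),(3,4),\dots$. An index survives if it is kept both times. In both stages an unpaired index is kept with probability $1/2$.
4. Draw each surviving chosen $X_j$ from its law given $Y_j$.

At each stage use Lemma 2 to couple the choices, applying it to the conditional mean drifts. Let $X$ be the sum of the surviving pieces, and let $Y$ record stages 1–3.

All partial sums of the drifts then have norm at most $(8d+7)\Delta_{D-1}\le\Delta_D/2$. By Lemma 4, $\mathbb E\,\delta X\in\frac12\delta(\mathcal C)$. The accumulated coefficients of $Q$ have norm at most $(p+1)\vartheta/2\le\rho$. Only the last piece contributes anything else outside $\mathcal X^\circ$, namely an element of $\frac14\Omega$. Hence $X$ is half-admissible.

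The surviving intervals are disjoint. On each of them, the state of $X$ is that of its piece plus a shift allowed in (4). At all other times the state is such a shift. Each $X_j$ is chosen and survives with probability $1/(8H)$. On that event $(X_j,Y_j)$ has its original law, and its piece in $\mathbb E[X\mid Y]$ is $\mathbb E[X_j\mid Y_j]$. For $i\ge4$, (4) therefore gives

$$\mathbb E\,\bar c^{\,i+1}(X)\le27+\sum_{0<j<p}\mathbb E\,\bar c^{\,i}_{I_j}(X_j), \tag{11}$$

$$\sum_{0<j<p}\mathbb E\,\bar c^{\,i+3}_{I_j}(\mathbb E[X_j\mid Y_j])\le8H\,\mathbb E\,\bar c^{\,i+2}(\mathbb E[X\mid Y]). \tag{12}$$

To bound (10), take any competitor at each $j$. Use it with probability equal to the reciprocal of the denominator in (10), and use $0$ otherwise. Record this choice in $Y_j$. The resulting $X_j$ has expected cost at most $2B_{j,i}$ at index $4+3i$. Its conditional mean has expected cost at least the ratio in (10) at index $7+3i$. By (11), (5) and (12),

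$$\sum_jB_{j,i+1}\le\sum_jB_{j,i}+8H\Big(28+2\sum_jB_{j,i}\Big).$$

Hence all these numbers are finite, and for an absolute constant $C$,

$$\sum_jB_{j,i}\le(CH)^{i+1}. \tag{13}$$

All indices used are available, since $3i_{D-1}+5\le i_D$.

*Step 7: conclusion.* The gap systems are $T_{l-1,k}$-good. For the given $z$, assemble the random elements that they supply for the pieces $\pi_j(z)$. By (11) and (13), the element $X+Q\xi$ has expected cost at most $H^{O(i_D)}T_{l-1,k}$.

For $t\in A_j$, let $G_t$ consist of the columns of $P_t$ and $Q_t$, together with $12$ times the sets supplied by the at most $H$ clusters. By (9), $z(t)$ lies in the absolutely convex hull of these columns and $12$ times the subset supplied for $\pi_j(z)$.

The columns of $P_t$ satisfy (3) trivially, and those of $Q_t$ satisfy it by (6). For the other vectors, note that when $X_j$ is chosen and survives,

$$|\psi X_j(t)|\le|\psi X(t)|+\|\psi P_t\|_1+\rho\|\psi Q_t\|_1.$$

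So the transfer rule applies, with a loss of $O(H)$.

Finally, use $X+Q\xi$ and $Q\xi$ with probability $1/3$ each, and share the remaining probability among the persistent intervals. We obtain

$$T_{l,k}\le H^{O(i_D)}T_{l-1,k}+M^{O(1)}T_{l,k+1},$$

with the convention $T_{l,d+1}=1$. The first factor occurs at most $\ell$ times and the second at most $d+1$ times. Since

$$\ell\,i_{\ell+d}\log H=O(\log^{17/21}K\,\log\log K)=o(\log M),$$

every $T_{l,k}$ is $M^{O(1)}$. ∎

**Lemma 6.** *If $c_0$ is large enough, every convex body $\mathcal K'\ni0$ satisfying (2) has a template.*

*Proof.* Write $\hat V=\sum_t\hat V_t(s(t))$. As in dynamic programming, put $\varphi_0=0$ and

$$\varphi_t(s_t)=\min_{s_0,\dots,s_{t-1}}\sum_{i\le t}\hat V_i\quad(0<t<K),\qquad\varphi_K=\min\hat V.$$

The functions $e_t=(\hat V_t+\varphi_{t-1}-\varphi_t)/(3h)$ are continuous and nonnegative. Their sum $e=(\hat V-\min\hat V)/(3h)$ is convex, with $e(0)\le1/30$ and $\mathcal K=\{e\le1\}$.

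Take $\mathcal X=\mathcal X^\circ$ to be the space of interface vectors, and put $k=0$ and $c_t^i=e_t$. Any finite $\Omega\subset\mathcal K$ containing $0$ then defines a system on $\{1,\dots,K\}$. Property (P4) is Jensen's inequality. By Lemma 5 this system is $T$-good, with an integer $T=K^{O(1/\log\log K)}$.

Replace each resulting $X$ by $0$ when $e(X)>2T^2$, and then divide it by $4T^2$. The new element lies in $\mathcal K$. By Markov's inequality,

$$\mathbb P\big(|\psi X(t)|\ge|\psi g|/(4T^3)\big)\ge1/(2T)\qquad(g\in G_t(z)). \tag{14}$$

Choose a list $W_*$ of $dK$ points of $\mathcal K$ whose states include a spanner of each $\mathcal K(t)$. Let $B_t$ be that spanner divided by $K$. Replace $G_t$ by $2G_t\cup B_t$, and do the same for its subsets. If $\Omega$ is a fine enough net, every $z\in\mathcal K$ now satisfies $z(t)\in\operatorname{abs}G_t(z)$, using the subsets and the random element of a nearest net point.

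Let $q_0=O(\log K)$ be sufficiently large. We claim that for every list $W_i\subset\mathcal K$ of at most $q_0$ points there is such a list $W_{i+1}\subset\mathcal K'$ with

$$G_t(z)\subset(Tq_0)^{O(1)}\operatorname{abs}W_{i+1}(t)\qquad(z\in W_i,\ 1\le t\le K). \tag{15}$$

Draw $2T$ copies of the random element of each $z\in W_i$. Form half their average plus half the average of $W_*$, and delete each summand independently with probability $1/2$. Call the result $X'\in\mathcal K$.

Changing one deletion changes $\psi X'(t)$ by the value of $\psi$ on that summand. Together with (14), this gives

$$\mathbb P\big(|\psi X'(t)|\ge|\psi g|/(Tq_0)^{O(1)}\big)\ge1/4$$

for every $g\in G_t(z)$ and $z\in W_i$. By Lemma 1(iii), some $q_0-1$ samples of $X'$ meet all these sets for all $t$. By separation, they satisfy the inclusion in (15). Replace each sample $x$ by $(c+x)/8$ and add the point $c/8$. This proves the claim.

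Start from any three points $W_0\subset\mathcal K'$. Put $i_*=\lceil\log_2(dK)\rceil$ and

$$W=\bigcup_{i\le i_*}2^{-i}W_i,\qquad G_t'=\bigcup_{i<i_*}\ \bigcup_{z\in W_i}2^{-i}G_t(z).$$

The states of $2^{-i_*}W_{i_*}$ lie in $\operatorname{abs}B_t$, and $B_t\subset G_t'$ spans $\mathbb R^d$. So $W(t)\subset\operatorname{abs}G_t'$, and (15) gives the other inclusion in Definition 1. The sets $\bigcup_{i<i_*}2^{-i}G_t$, with unused vectors removed, form a template. ∎

**Lemma 7.** *Step 1 of Algorithm 1 can be carried out with $\exp(O(\log^3K))$ evaluations.*

*Proof.* Throughout the algorithm, $\dim U_t\le N^{O(1)}$. By Lemma 1(v), $K^{O(1)}$ evaluations suffice to minimize $\hat V$ to the required accuracy. They also suffice, at each point $s$ used below, to compute a vector $g$ with

$$\|g-\nabla\hat V(s)\|\,(\|s\|+3\sqrt h)\le h/K.$$

The set $\mathcal K$ lies between the centered balls of radii $\sqrt{h/\kappa}$ and $3\sqrt h$.

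Say that $s$ *passes* if $g^Ts\le4h$. Convexity gives

$$\hat V(s)-\hat V(0)\le\nabla\hat V(s)^Ts\le\hat V(2s)-\hat V(s).$$

So every point of $\mathcal K/2$ passes, and every passing point lies in $2\mathcal K$. If $s$ fails, then $g^T(v-s)\le4h<g^Ts$ for all $v\in\mathcal K$, so $g$ separates $s$ from $\mathcal K/2$. These statements remain true if the error in $g$ is $K$ times larger.

*A basis.* Start with a basis of small coordinate vectors in $\mathcal K$. For each coordinate and sign, use centroid cuts to look for a passing point at which that signed coordinate is at least $2$. If one is found, exchange it into the basis. The determinant then at least doubles, which can happen only $O(K\log\kappa)$ times.

If $O(K\log\kappa)$ cuts find no such point, the signed coordinate is below $4$ on $\mathcal K/2$. Otherwise the searched part of $\mathcal K/2$ would contain half of a ball of radius $\sqrt{h/\kappa}/8$.

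We end with a basis in $2\mathcal K$. In its maximum norm $\|\cdot\|_*$, the set $\mathcal K$ has radius at most $8$. It also contains a ball of radius $\Omega(1/K)$ about a known point $c$.

*A lattice with few local values.* Suppose that $z,z'\in\mathcal K$ agree at an interface block. Exchanging their right parts preserves the sum of their values of $\hat V$, so both new vectors lie in $3\mathcal K$. Hence splitting a vector at a zero interface block multiplies its norm by at most $3$ in the norm of $\mathcal K-\mathcal K$, and by $O(K)$ in $\|\cdot\|_*$.

Bisect the interfaces recursively. For each interval, choose $b$ vectors supported in it, from the unit ball of $\|\cdot\|_*$, that give a spanner for the middle block. Subtracting a combination of them and splitting at the middle block gives a recursive expansion. Every point of $\mathcal K$ has coefficients of size $K^{O(\log K)}$ in this expansion, and each block involves only $O(\log K)$ coefficients.

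Restrict the coefficients to this range and to multiples of a sufficiently small $K^{-O(1)}$. On the resulting lattice, each block takes $\exp(O(\log^3K))$ values. A block of $\nabla\hat V$ depends on only three consecutive interface blocks. So $\exp(O(\log^3K))$ evaluations determine the test at every lattice point.

Let $\mathcal K'$ be half the convex hull of the passing lattice points. Then $0\in\mathcal K'\subset\mathcal K$. For $v\in\mathcal K$, all lattice roundings of $(c+v)/4$ lie in $\mathcal K/2$ and therefore pass. This proves (2). ∎

For the next two lemmas, normalize $\min f=0$.

**Lemma 8.** *Suppose that $\min\hat V\le h$ before a round. Fix $y,z$ with $\hat V(y)\le2h$ and $\hat V(z)\le3h$. Let $x=y+\theta(z-y)$, where $1\le\theta\le4$ and $V(x)\le2h$. With probability at least $1-3/N$, there is $y'$ with $\hat V(y')\le2h$ such that the model after the round satisfies*

$$\hat V_{\rm new}(s)\le V(s)+h/4,\qquad s=(7x+y')/8.$$

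*Proof.* Use the origin chosen in Step 1. Extend the points $c/8$, $(c+y)/8$ and $(c+z)/8$ to a list $W=(w_1,\dots,w_q)$ as in Definition 1. For $\alpha\in[-1,1]^q$, put

$$y'_\alpha=\frac1{8q}\sum_i(1+\alpha_i)w_i,\qquad s_\alpha=(7x+y'_\alpha)/8.$$

Then $\hat V(y'_\alpha)\le2h$ and $0\le V(s_\alpha)\le2h$. Also $s_\alpha(t)\in120\operatorname{abs}W(t)$. Put $\tau=N^{-2}$. Convexity gives

$$|V(s_\alpha)-V(s_0)|\le2\tau h\qquad(\alpha\in[-\tau,\tau]^q). \tag{16}$$

Let $v_t(\sigma)$ be the exact solution of the segment problem. For states $\sigma_0,\dots,\sigma_d$ and convex weights $\lambda$, define the interpolation defect

$$E_t=f_t\Big(\sum\lambda_i\sigma_i,\ \sum\lambda_iv_t(\sigma_i)\Big)-\min_vf_t\Big(\sum\lambda_i\sigma_i,\ v\Big)\ge0.$$

First take $\sigma_i=s_{\alpha^i}(t)$, with independent $\alpha^i$ uniform on $[-\tau,\tau]^q$, and take $\lambda$ uniform on the simplex. Call this the *reference law*. Convexity of the whole function $f$ and (16) give

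$$\sum_tE_t\le\sum_i\lambda_iV(s_{\alpha^i})-V\Big(\sum_i\lambda_is_{\alpha^i}\Big)\le4\tau h. \tag{17}$$

Fix $t$. Use coordinates centered at $s_0(t)$, in the basis given by $\tau/(64q)$ times a spanner of $W(t)$. A reference state is then the sum of a uniform point of $[-1,1]^d$ and an independent symmetric log-concave vector in $[-q,q]^d$. Its density is at most $1$. By Lemma 1(iv), its density is at least $q^{-O(1)}$ on $[-\frac12,\frac12]^d$.

Inside this last cube, fix $d+1$ small disjoint cubes about the vertices of a simplex centered at $0$. Choose them so that any points, one from each, surround a fixed cube $[-c_2,c_2]^d$, where $c_2>0$ depends only on $d$.

The sampling region belonging to a spanner of $G_t'$ contains these small cubes. By Definition 1, each occupies a fraction $N^{-O(1)}$ of it. For large $c_1$, with probability at least $1-1/N$, every small cube receives a sample, for every $t$. Conditionally on this event, the first samples in the small cubes are independent and uniform.

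Draw one $\alpha$ uniformly from $[-c_2\tau/q,\ c_2\tau/q]^q$. For each $t$, express $s_\alpha(t)$ as a convex combination of those first samples. The joint density of the samples and the weights is at most $q^{O(1)}$ times their density under the reference law. Since every $E_t$ is nonnegative, (17) gives

$$\mathbb E\sum_tE_t\le q^{O(1)}\tau h$$

for these actual samples. Thus $\sum_tE_t\le h/16$, except with probability at most $1/N$.

The recursive solves start from the current segment values, with residual at most $\kappa N^{O(1)}\sqrt h$. Each call succeeds with probability at least $1/2$, by the induction on $m$ in Lemma 9. So $O(\log\kappa)$ calls per problem bring all of them within distance $\zeta$, except with probability at most $1/N$.

By smoothness, replacing the exact segment solutions by the computed ones changes $E_t$ to at most

$$E_t+\zeta\sqrt{2\kappa E_t}+\kappa\zeta^2/2\le2E_t+\kappa\zeta^2.$$

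The interpolated vectors lie in the new subspaces. Therefore $\hat V_{\rm new}(s_\alpha)-V(s_\alpha)\le h/8+h/8$. ∎

**Lemma 9.** *Algorithm 1 halves the residual with probability at least $1/2$. If $m\le\kappa^2$, it uses $\kappa^{O(1/\log\log\kappa)}$ evaluations.*

*Proof.* We use induction on $m$, the case $m\le K$ being Lemma 1(v). Let $s^*$ minimize $V$. Suppose that $\min\hat V\le h$ at the start of a group of rounds, as is true initially.

For the analysis only, we maintain points $y$ and $z$ with

$$z=y+\eta(s^*-y),\qquad\hat V(y)\le2h,\qquad\hat V(z)\le3h. \tag{18}$$

At first let $y$ minimize $\hat V$, and take $\eta=1/\kappa$. Since $\|s^*-y\|^2\le2h$, smoothness gives (18).

Put $\eta'=\min\{4\eta,1\}$ and $x=y+\eta'(s^*-y)$. Then $V(x)\le2h$, so Lemma 8 applies. The point $(7x+y')/8$ has the form of $z$ in (18), with $\eta$ replaced by $7\eta'/8$ and $y$ by a convex combination of $y$ and $y'$. Its new model value is at most $9h/4$. So (18) is preserved.

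Within $\lceil\log_2\kappa\rceil+1$ rounds we have $\eta'=1$. In that round $x=s^*$, and

$$\min\hat V_{\rm new}\le2h/8+h/4=h/2.$$

Thus halving $h$ preserves $\min\hat V\le h$. There are $O(\log^2\kappa)$ rounds, so all succeed with probability at least $1/2$. The returned point then has $f\le r_0^2/(8\kappa)$, and hence gradient norm at most $r_0/2$.

Stop every subroutine at its stated evaluation limit, even after a failure. If $\mathcal T(m)$ bounds the cost for at most $m$ blocks, then

$$\mathcal T(m)\le N^{O(1)}\,\mathcal T(m/K)+\exp(O(\log^3K)).$$

The recursion has depth at most $2\log\kappa/\log K$. Consequently

$$\log\mathcal T(m)=O\Big(\frac{\log\kappa}{\log\log K}+\log^3K\Big)=O\Big(\frac{\log\kappa}{\log\log\kappa}\Big).\qquad∎$$

**Theorem 1.** *For every $b$ there is a constant $C_b$ with the following property. Suppose that (A1)–(A3) hold, and put $\kappa=\max\{L/\mu,16\}$. Given $x_0$ and $0<\varepsilon\le1/2$, a randomized algorithm returns $x$ with*

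$$\mathbb E\|F(x)\|^2\le\varepsilon^2\|F(x_0)\|^2$$

*after at most $\kappa^{C_b/\log\log\kappa}\log(1/\varepsilon)$ evaluations of $F$. The bound does not depend on $n$.*

*Proof.* For bounded $\kappa$, use gradient descent. Otherwise, move $x_0$ to $0$ and put $r_0=\|F(0)\|$.

Divide the blocks into consecutive *cores* of length $w=\lceil\kappa\log(16\kappa)\rceil$, the last possibly shorter. Extend each core by $w$ blocks on both sides to form a *window*. In a window problem, minimize $f$ with all outside blocks fixed at $0$. Each window has at most $\kappa^2$ blocks, and windows whose indices agree modulo four can be processed in parallel. Their initial residuals $r_J$ satisfy $\sum_Jr_J^2\le3r_0^2$.

The gradient iteration with step $1/\kappa$ contracts by $1-1/\kappa$, both for the full problem and for each window. Information travels one block per iteration. So after $w$ iterations from $0$, the full iterate and a window iterate agree on the core. The vector assembled from the exact window solutions on their cores is therefore within

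$$(1+\sqrt3)(1-1/\kappa)^wr_0\le r_0/(4\kappa)$$

of the solution.

Run Algorithm 1 $O(\log\kappa)$ times in each window, always retaining the better residual. Each run multiplies the expected squared residual by at most $5/8$. By strong convexity and Markov's inequality, the additional error in the assembled vector is at most $r_0/(4\kappa)$ with probability at least $1/2$. Its residual is then at most $r_0/2$.

Repeat this procedure $O(\log(1/\varepsilon))$ times, again retaining the better point. Lemma 9 gives the count. ∎

## 4. Application to Constrained Equations

We now drop strong monotonicity and return to (1). A *box* is a product of closed intervals, possibly unbounded. It includes the orthant used for most of the test problems in [1].

**Theorem 2.** *Let $F$ be symmetric, monotone and $L$-Lipschitz on $\mathbb R^n$, with fixed bandwidth $b$. Let $C$ be a box containing a zero of $F$ within distance $R$ of $x_0$, where $L$ and $R$ are known. If $\chi=LR/\varepsilon\ge16$, a randomized algorithm finds, with probability at least $1/2$, a point $x\in C$ with $\|F(x)\|\le\varepsilon$ after*

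$$\chi^{O(1/\log\log\chi)}$$

*evaluations of $F$, independently of $n$.*

*Proof.* Scale so that $L=R=1$. Let $P_C$ be the projection onto $C$, put $\sigma=\varepsilon^2/4$, and define

$$G(x)=F(x)+(x-P_Cx)+\sigma(x-x_0).$$

This map is symmetric, $\sigma$-strongly monotone and $3$-Lipschitz, with bandwidth $b$. One value of $G$ costs one evaluation of $F$.

Let $\hat x$ be its zero, and let $x^*\in C$ be the given zero of $F$. Monotonicity and the projection inequality give

$$\operatorname{dist}(\hat x,C)^2\le\sigma(x_0-\hat x)^T(\hat x-x^*)\le\sigma/4.$$

The middle term is nonnegative, so $\|\hat x-x_0\|\le1$. Hence $\|G(x_0)\|\le3$ and $\|F(\hat x)\|\le\varepsilon/4+\varepsilon^2/4$.

By Theorem 1 and Markov's inequality, we can find $\tilde x$ with $\|\tilde x-\hat x\|\le\varepsilon/4$, with the stated probability and cost. Then $x=P_C\tilde x$ satisfies

$$\|F(x)\|\le\|F(\hat x)\|+\operatorname{dist}(\hat x,C)+\|\tilde x-\hat x\|\le\varepsilon.\qquad∎$$

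One further evaluation checks the output, so $j$ independent repetitions reduce the failure probability to $2^{-j}$.

## 5. Conclusion

For symmetric Lipschitz monotone equations of fixed bandwidth, the randomized evaluation complexity grows more slowly than every power of the condition number or of the inverse accuracy, uniformly in the dimension. No polynomial lower bound of the kind known for unstructured problems can therefore hold for this class. The result needs neither a regular Jacobian nor access to convex local terms.

The constants are very large, and we give no efficient way to compute templates, so no numerical experiments are reported. We have not proved a deterministic or polylogarithmic bound, or a bound for nonsymmetric banded maps.
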